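# How often must the state learner look?

Claude

*Autonomous unpublished manuscript*

# – One look for selection, two for root-n estimation

**Abstract**

The state learner treats censoring as a state and scores a model by how well it predicts the state of a subject at each time. Its loss never compares two time points, so we ask how often a subject has to be observed. One look per subject is enough for the oracle inequality. It is not enough for root-$n$ estimation of the uncensored risk of an event, when the hazards are only assumed to be bounded. With one look at fixed or independent times, the minimax rate is $n^{-2/5}$. Over all one-look designs, the optimal rate is $\sqrt{\log n/n}$ up to a factor $\log\log n$, and it is reached by inspecting subjects in random clusters. Two looks give the rate $n^{-1/2}$ if the density of the gap between them has an inverse square root pole at zero, and no weaker power will do. With a stronger pole we obtain Wald intervals, and a fixed number of looks comes arbitrarily close to the efficiency of continuous follow-up.

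## 1 Introduction

A super learner uses cross-validation to choose among prediction models [van der Laan et al., 2007]. For right-censored data, Munch and Gerds [2023] proposed the state learner. Each subject is at any time in one of four states: at risk, failed from cause 1, failed from cause 2, or censored. Triples of hazard learners are ranked by the integrated Brier score of the state probabilities they imply. The winner satisfies an oracle inequality and is passed to a one-step estimator of the absolute risk.

The integrated Brier score is an average of terms that each involve a single time. This suggests that event times may not be needed at all. Suppose that we can only *look* at a subject at a few times of our choice, and that each look reveals the current state. How many looks are needed, and where should they be placed?

We show that selection needs one look and root-$n$ estimation needs two. Table 1 gives the minimax rates. The obstacle is that correcting for censoring requires the order in which events and censorings occur within short windows of time, and the Brier score is insensitive to this order.

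| Looks per subject | Placement | Minimax rate |
|---|---|---|
| 1 | best fixed or independent times | $n^{-2/5}$ |
| 1 | best design of any kind | $n^{-1/2}(\log n)^{1/2+o(1)}$ |
| 2 | independent uniform times | $(n\log n)^{-2/5}$ |
| 2 | gap density $\asymp\delta^{\rho-1}$, $1/2<\rho<1$ | $n^{-2/(3+2\rho)}$ |
| 2 | gap density $\asymp\delta^{\rho-1}$, $0<\rho\le 1/2$ | $n^{-1/2}$ |

Table 1: Rates for the uncensored risk under bounded hazards. Look times are chosen in advance, and the state at the end of follow-up is given for free.

Section 2 sets up the problem. Section 3 treats selection, and Section 4 isolates the term that makes estimation harder. The main results are in Section 5, and the estimators that attain them are in Section 6. Section 7 discusses earlier work and limitations. Proofs are in Appendices A to C.

## 2 Notation and framework

Let $T$ be an event time with cause $D\in\{1,2\}$, and let $C$ be a censoring time independent of $(T,D)$. We scale time so that follow-up ends at 1. Covariates appear only in Sections 3 and 7.2. The state $\eta(t)$ is $0$ if $T\wedge C>t$, is $D$ if $T\le t\wedge C$, and is $3$ otherwise. For $j=0,\dots,3$, put $Y_j(t)=\mathbb 1\{\eta(t)=j\}$ and $F_j(t)=\mathbb E Y_j(t)$, and write $Y$ and $F$ for the vectors. The cumulative hazards $\Lambda_1,\Lambda_2$ of the two causes and $\Gamma$ of censoring satisfy

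$$F_0=\exp(-\Lambda_1-\Lambda_2-\Gamma),\qquad \mathrm dF_j=F_0\,\mathrm d\Lambda_j\quad(j=1,2),\qquad \mathrm dF_3=F_0\,\mathrm d\Gamma. \tag{1}$$

The model $\mathcal P$ consists of all $F$ whose three hazard rates exist and are bounded by a given $\kappa>0$. The target is

$$\theta(F)=\mathbb E\big[\omega(T)\mathbb 1\{T\le1,D=1\}\big]=\int_0^1\omega\exp(\Gamma)\,\mathrm dF_1. \tag{2}$$

Here either $\omega(t)=1$, which gives the absolute risk of cause 1, or $\omega(t)=1-t$, which gives the expected time lost to cause 1. All results hold for both. Under continuous follow-up, the estimator of Aalen and Johansen [1978] has rate $n^{-1/2}$.

Let $\eta_1,\dots,\eta_n$ be i.i.d. A *design* $\xi$ is a joint law of finite sets $\mathcal U_1,\dots,\mathcal U_n\subset(0,1)$, drawn independently of the processes. We observe $\mathcal U_i$, the states $\eta_i(u)$ for $u\in\mathcal U_i$, and $\eta_i(1)$. The lower bounds allow the use of $\eta_i(1)$, but our estimators use it only when $\omega=1$. The minimax risk of a design is

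$$R_n(\xi)=\inf_{\hat\theta}\sup_{F\in\mathcal P}\mathbb E|\hat\theta-\theta(F)|,$$

where the expectation includes the randomness of the design.

A design is *independent* if the sets $\mathcal U_i$ are mutually independent. This covers all deterministic designs. A design is *paired of order* $\rho\in(0,1]$ if the sets are i.i.d. copies of $\{U,U'\}$, where $U$ is uniform and $(U,U')$ has a known density

$$p(u,u')\asymp|u-u'|^{\rho-1}\quad\text{on }(0,1)^2. \tag{3}$$

Two independent uniform looks have order 1. For order $1/2$, the gap behaves like the square of a uniform variable.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$, $\rho$ and the constants in (3). Bounds involving rates are claimed for all sufficiently large $n$. We write $|\cdot|$ for the Euclidean norm and call the numbers $1/2,1/4,\dots$ *dyadic*.

## 3 Super learning from a single look

Suppose that we observe i.i.d. copies of $(X,U,\eta(U))$, where $X$ is a covariate vector and $U\sim\nu$ is independent of $(X,\eta)$. Let $F(t,x)=\mathbb E[Y(t)\mid X=x]$. Let $\mathcal F$ be a finite library of learners that return probability vectors, for instance triples of hazard learners combined through (1). We score a prediction $\varphi$ by $|\varphi(U,X)-Y(U)|^2$.

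Split the data into $K$ folds of equal size, and let $\hat\varphi$ minimize the cross-validated score. With $\varphi^{-k}$ denoting the fit without fold $k$, define

$$\mathcal R(\varphi)=\frac1K\sum_{k=1}^K\iint|\varphi^{-k}(t,x)-F(t,x)|^2\,\nu(\mathrm dt)\,P(X\in\mathrm dx).$$

**Proposition 3.1.** *For every $\delta\in(0,1)$,*

$$(1-\delta)\,\mathbb E\mathcal R(\hat\varphi)\le(1+\delta)\,\mathbb E\min_{\varphi\in\mathcal F}\mathcal R(\varphi)+\frac{16K\log|\mathcal F|}{\delta n}.$$

*Proof.* See Appendix A. □

For uniform $\nu$, this has the same form and uses the same norm as the inequality that Munch and Gerds [2023, Corollary 5.2] obtain from complete paths.

We use it to construct a pilot estimator in the model without covariates. Define

$$\|e\|^2=\int_0^1|e(t)|^2\,\mathrm dt+\omega(1)|e(1)|^2 .$$

Set aside an even number $n_0\asymp n^{9/10}$ of subjects with uniform looks, and take $K=2$. If $\omega=1$, replace each look by the time 1 with probability $1/2$. Let each of the three hazard libraries consist of the $2^r$ cumulative hazards with slope $0$ or $\kappa$ on each of $r\asymp n_0^{1/3}$ equal intervals.

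Rounding down to multiples of $\kappa/r$ at the knots approximates any cumulative hazard in the model uniformly within $2\kappa/r$. By integration by parts in (1), $F$ is then approximated within $O(1/r)$. Proposition 3.1 shows that the selected $\tilde F\in\mathcal P$ satisfies

$$\sup_{F\in\mathcal P}\mathbb E\|F-\tilde F\|^2\lesssim r^{-2}+r/n_0\lesssim n^{-3/5}. \tag{4}$$

Any other pilot in $\mathcal P$ for which the left side is $o(n^{-1/2})$ can be used below.

## 4 The area term

For $\tilde F\in\mathcal P$ with censoring hazard $\tilde\Gamma$, define the Lipschitz functions

$$w=\omega\exp(\tilde\Gamma),\qquad v(t)=\int_t^1w\,\mathrm d\tilde F_1,\qquad \alpha_1=\frac{w}{\tilde F_0}-\frac{v}{\tilde F_0^2},\qquad\alpha_2=-\frac{v}{\tilde F_0^2}.$$

For $e=(e_0,\dots,e_3)$ of bounded variation with $e(0)=0$, put

$$\mathcal L(e)=\int_0^1 w\,\mathrm de_1+\int_0^1\frac v{\tilde F_0}(\mathrm de_3-e_0\,\mathrm d\tilde\Gamma)=w(1)e_1(1)+\int_0^1\beta^\top e\,\mathrm dt. \tag{5}$$

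The second form follows by integration by parts, with the bounded vector $\beta=-\big(v\tilde\Gamma'/\tilde F_0,\ w',\ 0,\ (v/\tilde F_0)'\big)$.

**Proposition 4.1.** *For $F,\tilde F\in\mathcal P$ and $e=F-\tilde F$,*

$$\theta(F)-\theta(\tilde F)=\mathcal L(e)+\sum_{j=1}^2\int_0^1\alpha_je_3\,\mathrm de_j+O(\|e\|^2). \tag{6}$$

*Moreover, $\alpha_1\ge\exp(-2\kappa)\,\omega$.*

*Proof.* See Appendix A. □

The linear term can be estimated at rate $n^{-1/2}$ from one uniform look, and the last term is negligible by (4). The middle terms are weighted signed areas swept by the curves $(e_j,e_3)$. If $e_1$ and $e_3$ oscillate out of phase, with period and amplitude of order $h$, then both the area and $\|e\|$ are of order $h$. So the area is not of second order in the Brier norm.

## 5 Theoretical results for one and two looks

**Theorem 5.1.** *Consider designs with one look per subject.*

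*(i) The infimum of $R_n(\xi)$ over independent designs is of order $n^{-2/5}$. Independent uniform looks attain this order.*

*(ii) The infimum over all designs satisfies*

$$\sqrt{\frac{\log n}{n}}\ \lesssim\ \inf_\xi R_n(\xi)\ \lesssim\ \sqrt{\frac{\log n}{n}}\,\log\log n .$$

*Proof.* See Appendices B and C. □

Randomness shared between subjects thus improves the rate by a power of $n$, but no one-look design reaches $n^{-1/2}$. A second look does, with a schedule that need not depend on $n$.

**Theorem 5.2.** *For a paired design of order $\rho$,*

$$R_n(\xi)\asymp\begin{cases}n^{-1/2},&0<\rho\le1/2,\\ n^{-2/(3+2\rho)},&1/2<\rho<1,\\ (n\log n)^{-2/5},&\rho=1.\end{cases}$$

*Proof.* See Appendices B and C. □

The lower bounds for independent designs come from a result for any number of looks. For $u\in\mathcal U_i$, let $d_i(u)$ be the distance from $u$ to the nearest other point of $\mathcal U_i\cup\{0,1\}$. Define the effective sample size at scale $h$ by

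$$N(h)=\sum_{i=1}^n\mathbb E\sum_{u\in\mathcal U_i\cap[1/4,1/2)}\frac1{d_i(u)\vee h}.$$

**Proposition 5.3.** *Consider independent designs with at most $m=m_n$ looks per subject. Let $h=h_n\to0$ be dyadic, with $m^2h\lesssim1$ and $N(h)\lesssim h^{-5/2}$. Then $R_n(\xi)\gtrsim h$.*

*Proof.* See Appendix C. □

For example, $m\le n^{1/3}$ independent uniform looks have $N(h)\lesssim nm^2\log(1/h)$, so $R_n(\xi)\gtrsim(nm^2\log n)^{-2/5}$. Such a schedule needs $m\gtrsim n^{1/8}/\sqrt{\log n}$ to match the rate of two well-placed looks.

## 6 Targeted learning

We now construct the estimators. Means and variances are conditional on the pilot unless stated otherwise. Put $e=F-\tilde F$ and $Z=Y-\tilde F$, so that $\mathbb EZ(t)=e(t)$. A subject with $m\ge1$ independent uniform looks $U_1,\dots,U_m$ provides a bounded unbiased estimate of $\mathcal L(e)$,

$$\psi=w(1)Z_1(1)+\frac1m\sum_{k=1}^m\beta(U_k)^\top Z(U_k).$$

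For the areas, fix $j\in\{1,2\}$ and set

$$f(t)=\alpha_j(t)e_3(t)-t\,\alpha_j(1)e_3(1),\qquad g=e_j,\qquad A_j=\int_0^1f\,\mathrm dg .$$

The $j$th area in (6) exceeds $A_j$ by $\alpha_j(1)e_3(1)\{e_j(1)-\int_0^1 e_j\,\mathrm dt\}$. This is $O(\|e\|^2)$, since $\alpha_j(1)=0$ when $\omega(1)=0$. Our estimators have the form

$$\hat\theta=\theta(\tilde F)+\bar\psi+\hat A_1+\hat A_2,$$

where $\bar\psi$ averages $\psi$ over at least $n/4$ subjects not used for the pilot. By (4) and (6),

$$\hat\theta-\theta(F)=\{\bar\psi-\mathcal L(e)\}+\sum_{j=1}^2(\hat A_j-A_j)+\mathrm{Rem}, \tag{7}$$

where, unconditionally, $\mathbb E|\mathrm{Rem}|\lesssim n^{-3/5}$.

It remains to estimate $A=A_j$. Define $f^*$ and $g^*$ as $f$ and $g$, with $Z$ in place of $e$. Both $f$ and $f^*$ vanish at 0 and 1. Extend $f,f^*$ as odd functions and $g,g^*$ as even functions to the circle $\mathbb T=\mathbb R/2\mathbb Z$, represented by $[-1,1)$. Then $f$ and $g$ are Lipschitz on $\mathbb T$. A look at time $|t|$ gives the bounded unbiased estimates $f^*(t)$ and $g^*(t)$. Writing $\langle\cdot,\cdot\rangle$ for the inner product under the uniform distribution on $\mathbb T$, we have $A=\langle f,g'\rangle$.

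### 6.1 Paired looks

Let $s_k(t)=\sqrt2\sin(\pi kt)$ and $c_k(t)=\sqrt2\cos(\pi kt)$, and put $f_k=\langle f,s_k\rangle$ and $g_k=\langle g,c_k\rangle$. Parseval's identity gives

$$A=-\pi\sum_{k\ge1}kf_kg_k,\qquad\sum_{k\ge1}k^2(f_k^2+g_k^2)\lesssim1. \tag{8}$$

Attach independent random signs to $U$ and $U'$ to get $W,W'\in\mathbb T$. With $|\cdot|_{\mathbb T}$ denoting distance on the circle, define

$$\Phi(z,\chi)=\frac{\{z(W)-z(W')\}\{\chi(W)-\chi(W')\}}{|W-W'|_{\mathbb T}^{2-\rho}\;p(U,U')},\qquad J_k=2\int_0^1\frac{1-\cos(\pi k\delta)}{\delta^{2-\rho}}\,\mathrm d\delta.$$

Split the subjects not used for the pilot into halves. Let $\hat f_k$ average $\Phi(f^*,s_k)/J_k$ over the first half, and let $\hat g_k$ average $\Phi(g^*,c_k)/J_k$ over the second. Put

$$\hat A=-\pi\sum_{k\le M}k\hat f_k\hat g_k, \tag{9}$$

with $M=n^{2/(3+2\rho)}$ if $\rho<1$ and $M=(n\log n)^{2/5}$ if $\rho=1$. With a single uniform look, we average $f^*(U)s_k(U)$ and $g^*(U)c_k(U)$ instead, and set $J_k=1$ and $M=n^{2/5}$.

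When $\tilde F=F$, the variable $\mathcal L(Z)$ is the usual augmented inverse probability weighted influence function [van der Laan and Robins, 2003]. Its variance $\sigma^2$ is the efficiency bound under continuous follow-up.

**Corollary 6.1.** *Take a paired design of order $\rho<1/2$ and add a fixed number $m-1\ge0$ of independent uniform looks per subject. Compute $\psi$ from these and $U$. Let $\bar\psi$ and $\hat\sigma^2$ be its sample mean and variance over all subjects not used for the pilot. For every $F\in\mathcal P$ with $\sigma^2>0$, unconditionally,*

$$\frac{\sqrt n\,\{\hat\theta-\theta(F)\}}{\hat\sigma}\rightsquigarrow\mathcal N(0,1),\qquad\hat\sigma^2=\sigma^2+O(1/m)+o_P(1).$$

*Proof.* See Appendix B. □

### 6.2 Single looks in random clusters

With one look per subject, we split the area by scale and estimate each part at random locations. Define

$$\Delta_hz(t)=z(t+h)-z(t-h),\qquad\nabla_hz(t)=z(t+h)-2z(t)+z(t-h),$$

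$$a_h=\frac{\nabla_hf}{h},\qquad b_h=\frac{(4\Delta_h+\Delta_{2h})\nabla_hg}{h},\qquad z_h=(a_h,b_h).$$

Sums over $h$ run over dyadic values.

**Lemma 6.2.** *Let $W$ be uniform on $\mathbb T$ and let $h_0$ be dyadic. Then $|z_h|\lesssim1$, $\ \sum_h\mathbb E|z_h(W)|^2\lesssim1$, and*

$$A=\sum_{h\ge h_0}\frac h{24}\,\mathbb E[a_h(W)b_h(W)]+O(h_0).$$

*Proof.* See Appendix B. □

A *probe* at $(t,h)$ looks at seven new subjects, one for each of the points $t+kh\in\mathbb T$ with $|k|\le3$. It gives an unbiased estimate of $z_h(t)$ that is bounded by $O(1/h)$. A *reading of level $q$* is the average of $4^q/h^2$ probes, so its error is of order $2^{-q}$.

Large values of $z_h$ are best measured by cheap readings at many locations, and small values by precise readings at few. We do not know which case applies, so we use all levels and let a screening step assign each location to one of them.

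Put $\ell=\log n$ and $\bar q=\lceil\log_4\ell\rceil$. By Hoeffding's inequality we can choose $\lambda\asymp\sqrt{\log\ell}$ so that every reading $\hat z$ of level $q$ satisfies

$$P\big(|\hat z-z_h(t)|>\lambda2^{-q}/2\big)\le\ell^{-3},\qquad\mathbb E|\hat z-z_h(t)|^2\lesssim4^{-q}. \tag{10}$$

A reading of level $q$ *signals* if $|\hat z|>\lambda2^{-q}$ or if $q=\bar q$. For $0\le q\le\bar q$, a *cluster of type $(h,q)$* is formed as follows.

1. Draw $W$ uniformly on $\mathbb T$.
2. At $(W,h)$, take one screening reading of each level $0,\dots,q$.
3. Take two more readings of level $q$. Let $\hat a$ be the first coordinate of one and $\hat b$ the second coordinate of the other.
4. Return $V=\hat a\hat b$ if level $q$ is the only screening level that signals, and $V=0$ otherwise.

All readings are taken whatever their outcomes, so the look times can be drawn in advance.

Choose a dyadic $h_0\asymp\sqrt{\ell/n}\,\log\ell$ and a small constant $c>0$. For each $h\ge h_0$ and $q\le\bar q$, form

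$$n_{h,q}=\left\lceil\frac{c\,nh^2}{4^q\,\ell\log\ell}\right\rceil$$

independent clusters, and let $\bar V_{h,q}$ be their mean output. The estimator is

$$\hat A=\sum_{h\ge h_0}\frac h{24}\sum_{q=0}^{\bar q}\bar V_{h,q}. \tag{11}$$

Separate subjects are used for the pilot, $\bar\psi$, $\hat A_1$ and $\hat A_2$.

## 7 Discussion

### 7.1 Existing results for inspected processes

One look at $\eta$ is current status data with competing risks, with censoring as one of the risks [Jewell et al., 2003]. Groeneboom et al. [2008] established the rate $n^{-1/3}$ for $F$. The closest work we know of is Malov [2019], who considers current status observation of right-censored data and estimates the uncensored survival curve at the cube-root rate, up to a logarithm. We are not aware of earlier minimax rates for $\theta$, or of results that optimize over designs in this model.

For ordinary interval censoring, Geskus and Groeneboom [1999] study efficient estimation of smooth functionals, and Polyanskiy and Wu [2019] characterize minimax rates for linear ones. A logarithmic gain from two looks that can be arbitrarily close is known in pointwise estimation [Groeneboom and Ketelaars, 2011].

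Several of our tools are borrowed. Proposition 3.1 uses the standard argument for oracle inequalities [van der Vaart et al., 2006]. Ritov and Bickel [1990] showed that a finite information bound need not be attainable. Our exponent $2/5$ is what the formula of Bickel and Ritov [1988] would give for half a derivative of a Lipschitz function. The estimator (9) is a second order correction in the spirit of Robins et al. [2008], and the cellwise comparison of mixtures in Appendix C follows Robins et al. [2009]. The estimator (11) draws on multilevel Monte Carlo [Giles, 2008] and precision sampling [Andoni et al., 2011]. Ying [2023] discusses why continuous-time remainders need stronger conditions than their discrete-time counterparts.

### 7.2 Covariates

Proposition 3.1 allows arbitrary covariates. If treatment and covariates define finitely many strata of positive probability, our designs can be run within strata. The upper bounds then carry over to the standardized risk difference considered by Munch and Gerds [2023]. We have not treated root-$n$ estimation with continuous covariates.

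### 7.3 Limitations

A look must reveal which transition came first. This is realistic when censoring is a recorded event, such as a treatment switch, or surgery in a study of natural menopause. It is less so for loss of contact.

The results are asymptotic, and we have not studied the estimators numerically. We do not know whether the factor $\log\log n$ in Theorem 5.1 can be reduced. The lower bounds do not cover designs that choose look times from states already observed.

## A The oracle inequality and the expansion

*Proof of Proposition 3.1.* Fix a fold and condition on its training sample. For a fitted $\varphi$, with all functions evaluated at $(U,X)$, put

$$B_\varphi=|\varphi-Y|^2-|F-Y|^2=(\varphi-F)^\top(\varphi+F-2Y),\qquad r_\varphi=\mathbb E|\varphi-F|^2.$$

Then $|B_\varphi|\le2$, $\mathbb EB_\varphi=r_\varphi$ and $\mathbb EB_\varphi^2\le8r_\varphi$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,

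$$\mathbb E\exp(\pm\delta B_\varphi/8)\le\exp\{\delta(\delta\pm1)r_\varphi/8\}.$$

Let $\bar B_\varphi$ be the mean over the $n/K$ held-out subjects. Apply Jensen's inequality and bound the maximum of the exponentials by their sum. This shows that both

$$\mathbb E\max_\varphi\{(1-\delta)r_\varphi-\bar B_\varphi\}\quad\text{and}\quad\mathbb E\max_\varphi\{\bar B_\varphi-(1+\delta)r_\varphi\}$$

are at most $8K\log|\mathcal F|/(\delta n)$. Use the first bound for $\hat\varphi$ and the second for the minimizer of $\mathcal R$, and average over folds. The claim follows because $\hat\varphi$ minimizes the fold average of $\bar B_\varphi$. □

*Proof of Proposition 4.1.* The components of $F$ and $\tilde F$ are Lipschitz, and $F_0,\tilde F_0\ge\exp(-3\kappa)$. Put $\zeta=\Gamma-\tilde\Gamma$. By (1), almost everywhere,

$$\zeta'=\frac{e_3'-e_0\tilde\Gamma'}{F_0}=\frac{e_3'-e_0\tilde\Gamma'}{\tilde F_0}-\frac{e_0e_3'}{\tilde F_0^2}+O(|e|^2). \tag{12}$$

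Hence $r=\zeta-e_3/\tilde F_0$ satisfies $r(0)=0$ and $|r'|\lesssim|e|$. It follows that $\sup|r|\lesssim\|e\|$ and $\int\zeta^2\,\mathrm dt\lesssim\|e\|^2$. Expanding the exponential in $\theta(F)=\int w\exp(\zeta)\,\mathrm dF_1$ gives

$$\theta(F)-\theta(\tilde F)=\int w\,\mathrm de_1+\int w\zeta\,\mathrm d\tilde F_1+\int w\zeta\,\mathrm de_1+O(\|e\|^2).$$

The third integral is $\int(w/\tilde F_0)e_3\,\mathrm de_1+O(\|e\|^2)$, because

$$\int wr\,\mathrm de_1=w(1)r(1)e_1(1)-\int(wr)'e_1\,\mathrm dt=O(\|e\|^2).$$

The second integral equals $\int v\,\mathrm d\zeta$ by Fubini's theorem. Insert (12). Its first term completes $\mathcal L(e)$. Its second term contributes

$$-\int\alpha_2(e_1+e_2+e_3)\,\mathrm de_3=\int\alpha_2e_3\,(\mathrm de_1+\mathrm de_2)+O(\|e\|^2),$$

by integration by parts, using $\alpha_2(1)=0$ and $e(0)=0$. Collecting terms gives (6).

Finally, let $\tilde S=\exp(-\tilde\Lambda_1-\tilde\Lambda_2)$, so that $w\tilde F_0=\omega\tilde S$. As $\omega$ is nonincreasing, $v(t)\le\omega(t)\{\tilde S(t)-\tilde S(1)\}$. Thus $\alpha_1\ge\omega\tilde S(1)/\tilde F_0^2\ge\exp(-2\kappa)\,\omega$. □

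## B Upper bounds

The first term in (7) has standard deviation $O(n^{-1/2})$, so it suffices to bound $\hat A-A$.

**Lemma B.1.** *The estimator (9) satisfies*

$$\mathbb E(\hat A-A)^2\lesssim\frac1{M^2}+\frac1n\sum_{k\le M}\frac{k^2(f_k^2+g_k^2)}{J_k}+\frac1{n^2}\sum_{k\le M}\frac{k^2}{J_k^2}. \tag{13}$$

*Proof.* We first show that for all real numbers $u_k$,

$$\mathbb E\Big\{\sum_{k\le M}u_k(\hat f_k-f_k)\Big\}^2\lesssim\frac1n\sum_{k\le M}\frac{u_k^2}{J_k}. \tag{14}$$

The same argument applies to $g$. For one look, (14) holds because $f^*$ is bounded and the $s_k$ are orthonormal on $[0,1]$.

For paired looks, use the uniform distribution on $\mathbb T^2$ to define

$$\mathcal E(z,\chi)=\iint|t-t'|_{\mathbb T}^{\rho-2}\{z(t)-z(t')\}\{\chi(t)-\chi(t')\}.$$

By translation invariance, $\mathcal E(z,s_k)=J_k\langle z,s_k\rangle$ for Lipschitz $z$, and likewise for $c_k$. With respect to the uniform distribution, $(W,W')$ has density $p(|t|,|t'|)$. Hence $\mathbb E\Phi(f^*,\chi)=\mathcal E(f,\chi)$, and $\hat f_k$ is unbiased.

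Since $\big||t|-|t'|\big|\le|t-t'|_{\mathbb T}$ and $\rho\le1$, this density is $\gtrsim|t-t'|_{\mathbb T}^{\rho-1}$. Bounded hazards give $\mathbb E\{f^*(t)-f^*(t')\}^2\lesssim|t-t'|_{\mathbb T}$ on $[0,1]$. The bound extends to $\mathbb T$ by splitting an arc at 0 or 1, where $f^*$ vanishes. For the even function $g^*$ the extension is immediate. Together these bounds give $\mathbb E\Phi(f^*,\chi)^2\lesssim\mathcal E(\chi,\chi)$. Taking $\chi=\sum u_ks_k/J_k$ proves (14).

Now write

$$\hat f_k\hat g_k-f_kg_k=g_k(\hat f_k-f_k)+f_k(\hat g_k-g_k)+(\hat f_k-f_k)(\hat g_k-g_k).$$

By (14), the first two terms give the middle term of (13). For the third, condition on the second half of the sample and apply (14), then apply it to each $\hat g_k-g_k$. This gives the last term of (13). The truncation error is at most $\pi\sum_{k>M}k|f_kg_k|\lesssim1/M$ by (8). □

*Proof of the upper bounds in Theorems 5.1(i) and 5.2.* The substitution $x=k\delta$ shows that $J_k\asymp k^{1-\rho}$ for $\rho<1$ and $J_k\asymp\log(1+k)$ for $\rho=1$. By (8), the middle term of (13) is $O(1/n)$. The last sum in (13) has order $M^{1+2\rho}$ for $\rho<1$, order $M^3/\log^2M$ for $\rho=1$, and order $M^3$ for one look. In each case our choice of $M$ makes the last term $O(M^{-2})$. The risk is therefore $O(n^{-1/2}+1/M)$. □

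*Proof of Corollary 6.1.* For $\rho<1/2$, the first and last terms of (13) are $o(1/n)$. For every fixed $k_0$, the middle sum is $\lesssim k_0^2\|e\|^2+k_0^{\rho-1}$, so it is $o_P(1)$ by (4). Thus (7) becomes

$$\hat\theta-\theta(F)=\bar\psi-\mathcal L(e)+o_P(n^{-1/2}).$$

Given the pilot and the path $\eta$, the variable $\psi$ has mean $\mathcal L(Z)$ and variance $O(1/m)$. So $0\le\operatorname{Var}\psi-\operatorname{Var}\mathcal L(Z)\lesssim1/m$, where

$$\mathcal L(Z)=\int w\,\mathrm dY_1+\int\frac v{\tilde F_0}(\mathrm dY_3-Y_0\,\mathrm d\tilde\Gamma)-\theta(\tilde F).$$

Since $e$ is Lipschitz, (4) implies $\sup|e|=o_P(1)$. The proof of Proposition 4.1 then gives $\sup|\tilde\Gamma-\Gamma|=o_P(1)$. By integration by parts, $w$, $v/\tilde F_0$ and $\int_0^\cdot(v/\tilde F_0)\,\mathrm d\tilde\Gamma$ converge uniformly in probability to their versions under $F$. Hence $\operatorname{Var}\mathcal L(Z)=\sigma^2+o_P(1)$.

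Given the pilot, $\bar\psi$ is a mean of $n(1-o(1))$ bounded i.i.d. variables. Their variance exceeds $\sigma^2/2$ with probability tending to one. Chebyshev's inequality gives $\hat\sigma^2=\operatorname{Var}\psi+o_P(1)$, and the Berry–Esseen theorem gives the normal limit. □

*Proof of Lemma 6.2.* The bound $|z_h|\lesssim1$ holds because $f$ and $g$ are Lipschitz. By Parseval's identity and (8),

$$\sum_h\mathbb E|z_h(W)|^2\lesssim\sum_k(f_k^2+g_k^2)\sum_h\min(k^4h^2,h^{-2})\lesssim\sum_kk^2(f_k^2+g_k^2)\lesssim1.$$

The quantity $\langle f,\Delta_hg\rangle/(2h)$ is the inner product of $g'$ with a moving average of $f$, so it equals $A+O(h)$. Therefore

$$A^{(h)}:=\frac{\langle f,(8\Delta_h-\Delta_{2h})g\rangle}{12h}=A+O(h).$$

By periodicity, $A^{(1)}=0$. Multiplying out the shifts gives

$$16\Delta_h-10\Delta_{2h}+\Delta_{4h}=\nabla_h(4\Delta_h+\Delta_{2h})\nabla_h.$$

Since $\nabla_h$ is self-adjoint, $A^{(h)}-A^{(2h)}=(h/24)\langle a_h,b_h\rangle$. Summing over $h\ge h_0$ proves the claim. □

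*Proof of the upper bound in Theorem 5.1(ii).* A cluster of type $(h,q)$ uses $O(4^q/h^2)$ subjects, and there are $O(\ell\log\ell)$ types. So (11) uses $O(cn+\ell/h_0^2)$ subjects, which is at most $n/4$ for small $c$ and large $n$. The design is therefore feasible.

Fix $h$, condition on $W$, and write $z=z_h(W)$. Let $p_q$ be the probability that, among independent readings of levels $0,1,\dots,\bar q$, the first to signal has level $q$. Then $\sum_qp_q=1$. A cluster of type $(h,q)$ has $\mathbb E[V\mid W]=p_q\,a_h(W)b_h(W)$, so by Lemma 6.2 the bias of (11) is $O(h_0)$. By (10),

$$4^q\,\mathbb E[V^2\mid W]\lesssim p_q4^q|z|^4+p_q4^{-q}.$$

Consider the first term. If $|z|\le4\lambda2^{-q}$, it is at most $16\lambda^2p_q|z|^2$. Otherwise $q\ge1$, since $|z|\lesssim1$ and $\lambda\to\infty$. In that case the reading of level $q-1$ fails to signal with probability at most $\ell^{-3}$. As $4^q\le4\ell$, the term is $O(\ell^{-2})$.

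Consider the second term. If $q=\bar q$, it is at most $1/\ell$. If $|z|\ge2^{-q}$, it is at most $p_q|z|^2$. In the remaining case, the reading of level $q$ signals with probability at most $\ell^{-3}$.

Write $V_{h,q}$ for the output of one cluster of type $(h,q)$. Summing over $q$ and averaging over $W$ gives

$$\sum_q4^q\,\mathbb EV_{h,q}^2\lesssim(\log\ell)\,\mathbb E|z_h(W)|^2+1/\ell.$$

There are $O(\ell)$ scales, so Lemma 6.2 yields

$$\operatorname{Var}\hat A\le\sum_{h\ge h_0}\sum_q\frac{h^2\,\mathbb EV_{h,q}^2}{n_{h,q}}\lesssim\frac{\ell\log\ell}n\sum_{h\ge h_0}\sum_q4^q\,\mathbb EV_{h,q}^2\lesssim\frac{\ell\log^2\ell}n.\qquad\square$$

## C Lower bounds

For small dyadic $h$, call the intervals $I_k=[kh,(k+1)h)$ *cells*, and put

$$x_k=h^2\sum_{i=1}^n\sum_{u\in\mathcal U_i\cap I_k}\frac1{d_i(u)\vee h}.$$

**Lemma C.1.** *There is $c>0$ such that the following holds for every design and all sufficiently small dyadic $h$. Let $\mathcal K$ be a nonrandom set consisting of at least half of the cells in $[1/4,1/2)$, and let $h^{1/3}\le\mu\le1$. If*

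$$\mu^2\,\mathbb E\sum_{k\in\mathcal K}\min(1,x_k^2)\le c,$$

*then $R_n(\xi)\gtrsim\mu h$.*

*Proof.* We construct two priors that separate $\theta$ but are hard to distinguish.

*Step 1: the priors.* Let $\kappa_0=(\kappa\wedge1)/10$ and $\epsilon=\kappa_0/(4\pi)$, and let $\tilde F_j(t)=\kappa_0t$ for $j=1,2,3$. Given signs $\sigma_k,\tau_k$, define for $k\in\mathcal K$ and $u\in[0,1)$

$$e_1(kh+uh)=\sigma_k\epsilon h\{1-\cos(2\pi u)\},\qquad e_3(kh+uh)=\tau_k\epsilon h\sin(2\pi u).$$

Both functions are zero elsewhere. Put $e_2=0$, $e_0=-e_1-e_3$ and $F=\tilde F+e$. For $j\ge1$ we have $|F_j'-\kappa_0|\le\kappa_0/2$. Thus $F_0\ge1/2$ and $F\in\mathcal P$. Under the priors $\Pi_\pm$, the pairs $(\sigma_k,\tau_k)$ are independent and take the value $(\sigma,\tau)$ with probability $(1\pm\mu\sigma\tau)/4$.

By Proposition 4.1, $\theta(F)-\theta(\tilde F)$ is, up to $O(h^2)$, a sum of independent cell contributions, each of size $O(h^2)$. Their linear parts have mean zero. The area of cell $k$ is

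$$\sigma_k\tau_k\,2\pi\epsilon^2h^2\int_0^1\alpha_1(kh+uh)\sin^2(2\pi u)\,\mathrm du,$$

and $\alpha_1\asymp1$ on $[1/4,1/2]$. So under $\Pi_\pm$ the sum has mean of order $\pm\mu h$ and standard deviation $O(h^{3/2})$. Since $\mu h\ge h^{4/3}$, Chebyshev's inequality gives a constant $c'>0$ with

$$\Pi_\pm\big(\pm\{\theta(F)-\theta(\tilde F)\}\ge c'\mu h\big)\ge7/8. \tag{15}$$

*Step 2: separating the cells.* Condition on the look times. For subject $i$, consider each closed interval between consecutive points of $\mathcal U_i\cup\{0,1\}$. If it meets the grid $h\mathbb Z$, add a look at a grid point nearest to its midpoint. This only gives the statistician more information.

The added looks cut $[0,1]$ into stretches. The original looks in the interior of a stretch all lie in one cell, and we assign the stretch to that cell if it belongs to $\mathcal K$. A subject's outcome is either "at risk at time 1", or an absorbing state together with an interval between consecutive looks. Give the outcome the label $k$ if its interval lies in a stretch assigned to cell $k$. All other outcomes get a null label, and their probabilities do not depend on the signs.

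Because $e$ vanishes on the grid, an outcome $o$ with label $k$ has probability

$$P_i(o)+\sigma_ka_i(o)+\tau_kb_i(o).$$

Here $P_i$ is the law under $\tilde F$, $a_ib_i=0$, and $|a_i|+|b_i|\le P_i/2$. Both $a_i$ and $b_i$ sum to zero over each stretch. So the probability $p_{ik}$ of label $k$ does not depend on the signs.

Let $y_{ik}$ be the sum of $(a_i^2+b_i^2)/P_i$ over outcomes with label $k$. An interval of length $s$ contributes only if one of its endpoints is an original look $u\in I_k$. Its contribution is then $\lesssim(s\wedge h)^2/s\le h^2/(s\vee h)$. By construction $s\ge\{d_i(u)-h\}/2$, so $s\vee h\ge\{d_i(u)\vee h\}/3$. Therefore

$$y_k:=\sum_iy_{ik}\lesssim x_k. \tag{16}$$

*Step 3: one cell.* Condition also on the labels. Under either prior, the groups of subjects with different labels are independent. Let $G$ be the group with label $k$, and let $Q^{\sigma\tau}$ be the mass function of its outcomes when $(\sigma_k,\tau_k)=(\sigma,\tau)$. The two mixtures are $Q_\pm=\frac14\sum_{\sigma,\tau}(1\pm\mu\sigma\tau)Q^{\sigma\tau}$. Their squared Hellinger distance is at most

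$$\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}=\frac{\mu^2}2H_k,\qquad H_k=\sum\frac{\big(\sum_{\sigma,\tau}\sigma\tau Q^{\sigma\tau}\big)^2}{\sum_{\sigma,\tau}Q^{\sigma\tau}}\le4,$$

where the outer sums run over outcomes.

For a second bound on $H_k$, replace its denominator by $Q^{++}$, and write $Q^{\sigma\tau}/Q^{++}=\prod_{i\in G}(1+r_i^{\sigma\tau})$. Under $Q^{++}$, the variables $r_i^{\sigma\tau}$ are centered and independent across $i$, with second moments at most $8y_{ik}/p_{ik}$. The expansion

$$\sum_{\sigma,\tau}\sigma\tau\frac{Q^{\sigma\tau}}{Q^{++}}=\sum_{S\subset G}\ \sum_{\sigma,\tau}\sigma\tau\prod_{i\in S}r_i^{\sigma\tau}$$

is therefore orthogonal over $S$. The terms with $|S|\le1$ vanish, because $r_i^{\sigma\tau}$ is affine in $(\sigma,\tau)$. Hence

$$H_k\le16\sum_{S\subset G,\ |S|\ge2}\ \prod_{i\in S}\frac{8y_{ik}}{p_{ik}}.$$

A given set $S$ is contained in $G$ with probability $\prod_{i\in S}p_{ik}$. So the mean of $H_k$ over the labels is at most $16\{\exp(8y_k)-1-8y_k\}$. Together with $H_k\le4$ and (16), this shows that the mean is $\lesssim\min(1,x_k^2)$.

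*Step 4: conclusion.* Squared Hellinger distance is subadditive over independent groups, and the look times and labels have the same law under both priors. The squared Hellinger distance between the two laws of the data is thus $\lesssim\mu^2\,\mathbb E\sum_{k\in\mathcal K}\min(1,x_k^2)$. For small $c$, their total variation distance is at most $1/4$.

For any estimator, the test based on the sign of $\hat\theta-\theta(\tilde F)$ then has error probabilities summing to at least $3/4$. By (15), the probabilities of $|\hat\theta-\theta(F)|\ge c'\mu h$ under the two priors sum to at least $1/2$. □

*Proof of Proposition 5.3.* The $1/(4h)$ cells in $[1/4,1/2)$ satisfy $\sum_k\mathbb Ex_k=h^2N(h)$. At least half of them therefore have $\mathbb Ex_k\le8h^3N(h)\lesssim h^{1/2}$. Let these form $\mathcal K$. Each $x_k$ is a sum of independent terms in $[0,mh]$, so for $k\in\mathcal K$,

$$\mathbb Ex_k^2\le(\mathbb Ex_k)^2+mh\,\mathbb Ex_k\lesssim h.$$

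Thus $\sum_{k\in\mathcal K}\mathbb Ex_k^2\lesssim1$, and Lemma C.1 applies with a small constant $\mu$. □

*Proof of the lower bounds in Theorems 5.1(i) and 5.2.* For one look, $N(h)\le4n$. For a paired design,

$$N(h)\lesssim n\int_0^1\frac{\delta^{\rho-1}}{\delta\vee h}\,\mathrm d\delta,$$

which has order $nh^{\rho-1}$ if $\rho<1$ and $n\log(1/h)$ if $\rho=1$. Apply Proposition 5.3 with $h$ of order $n^{-2/5}$, $n^{-2/(3+2\rho)}$ and $(n\log n)^{-2/5}$, respectively.

The bound $n^{-1/2}$ holds even for complete paths. Take $F_2=F_3=0$, and compare $F_1(t)=\kappa_0t$ with $F_1(t)=(\kappa_0+cn^{-1/2})t$. The targets differ by order $cn^{-1/2}$, and the squared Hellinger distance between the samples is $O(c^2)$. Le Cam's two-point method gives the claim for small $c$. □

*Proof of the lower bound in Theorem 5.1(ii).* We show that each look is informative at only a bounded number of scales. Let $N_k$ be the number of looks in $I_k$, so that $x_k\le4h^2N_k$ for the cells in $[1/4,1/2)$. Let $\gamma_i(h)=h^2N_k$, where $I_k$ is the cell of width $h$ that contains the look of subject $i$. Then

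$$\sum_k\min\{1,(h^2N_k)^2\}=h^2\sum_{i=1}^n\min\{\gamma_i(h),1/\gamma_i(h)\}.$$

Dyadic cells are nested, so $\gamma_i(2h)\ge4\gamma_i(h)$. Summing two geometric series gives, for every realization of the design,

$$\sum_h\min\{\gamma_i(h),1/\gamma_i(h)\}\le8/3.$$

The number of dyadic $h$ in $[n^{-9/20},n^{-2/5}]$ is of order $\log n$. Hence one of them satisfies

$$\mathbb E\sum_{k\in\mathcal K}\min(1,x_k^2)\lesssim\frac{nh^2}{\log n},$$

where $\mathcal K$ consists of all cells in $[1/4,1/2)$. Take $\mu=c''h^{-1}\sqrt{\log n/n}$ with a small constant $c''$. For large $n$ we have $h^{1/3}\le\mu\le1$, and Lemma C.1 gives $R_n(\xi)\gtrsim\sqrt{\log n/n}$. □
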